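# The Optimal L21 Semi-NonNegative Matrix Factorization at Proportional Rank Has Three Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the global optimum of L21 Semi-NonNegative Matrix Factorization (L21 SNF) for a large $m\times n$ matrix with i.i.d. entries of finite variance, when $m$, $n$ and the rank $k$ are proportional. The optimum is attained asymptotically by copying an explicit fraction of the columns and applying PCA to the remainder. The same is true for every $L_{2,p}$ loss with $0<p\le 1$. For L21 we find three phases: pure PCA, a mixed phase, and pure copying, which occurs when $m+3k\ge 4n$. We also determine the distribution of the individual column errors of every near-optimal factorization, and the fraction of columns that a minimizer reconstructs exactly.

## 1 Background

Compression by matrix factorization usually keeps a fixed fraction of the available dimensions. Under the Frobenius loss, the best error for a random matrix then follows from the Marchenko–Pastur law [13]. Robust losses have no counterpart of the singular value decomposition, and it is much less clear what their minimizers look like.

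This paper answers that question for the L21 loss, at every aspect ratio and every compression rate. Section 2 gives the formula for the optimum and an algorithm that attains it. Section 3 proves optimality (Theorem 1), derives the phase diagram (Theorem 2), and establishes exact reconstruction (Theorem 3). Section 4 compares the formula with published experiments.

Our starting point is the work of Rhodes and Jiang [1]. They combine the semi-nonnegative factorization of Ding, Li and Jordan [2] with the L21 loss, aiming at accurate reconstruction of individual data points. They prove that each of their two updates decreases the objective, and they report large gains over Frobenius methods on tall random matrices. This leaves open how large the gain can be, why the matrix should be tall, and which data points benefit.

Without the sign constraint, the problem is R1-PCA [4], also called least absolute deviations subspace fitting [6]. It is NP-hard, and the approximation scheme of [5] takes time exponential in a polynomial of $k$. Recovery theorems such as [7, 8] assume that many points lie on or near a planted subspace. Minimizers are known to pass through data points for hyperplanes [9] and for orthonormal data [5], and [10] gives a local criterion for this when $k=1$. Proportional asymptotics are known for robust scatter estimators [11, 12], which solve a fixed-point equation with a unique solution. Here the difficulty is to compare all the minima of a nonconvex objective.

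## 2 L21 SNF at Proportional Rank

Let $\mathbf X\in\mathbb R^{m\times n}$ have i.i.d. entries from a fixed distribution with mean $0$ and variance $1$. We let $n\to\infty$ with
$$m/n\to\gamma\in(0,\infty),\qquad k/n\to\kappa\in(0,\min(1,\gamma)).$$
Put $\mathbf Y=\mathbf X/\sqrt n$ and fix $0<p\le1$. For a matrix $\mathbf Z$ with columns $\mathbf z_i$, define the column errors and the loss by
$$r_i(\mathbf Z)=\|\mathbf y_i-\mathbf z_i\|_2,\qquad \mathscr L_p(\mathbf Z)=\frac1n\sum_{i=1}^n r_i(\mathbf Z)^p .$$
For $\alpha\ge0$ we study
$$\mathrm{OPT}_n=\inf\big\{\mathscr L_p(\mathbf{WH})+\alpha\|\mathbf W\|_F^2:\ \mathbf W\in\mathbb R^{m\times k},\ \mathbf H\in\mathbb R_+^{k\times n}\big\}.\tag{1}$$
Up to scaling, $p=1$ is the problem of [1].

For $s\in[0,\kappa]$, which will be the fraction of copied columns, write
$$M=\gamma-s,\qquad N=1-s,\qquad \lambda_s(\varphi)=M+N-2\sqrt{MN}\cos\varphi .$$
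Define $\beta=\beta(s)\in(0,\pi]$ by
$$\frac{2MN}{\pi}\int_\beta^\pi\frac{\sin^2\varphi}{\lambda_s(\varphi)}\,d\varphi=\kappa-s.\tag{2}$$
Under $\lambda=\lambda_s(\varphi)$, the measure in (2) becomes the Marchenko–Pastur density
$$\frac{\sqrt{4MN-(\lambda-M-N)^2}}{2\pi\lambda},\tag{3}$$
whose mass is $\min(M,N)$. With $A(\beta)=\beta-\sin\beta\cos\beta$, set
$$T(s)=\frac{MN}{\pi}A(\beta(s)),\qquad V(s)=N^{1-p/2}\,T(s)^{p/2},\qquad V_*=\min_{0\le s\le\kappa}V(s).\tag{4}$$
Thus $T(s)$ is the first moment of (3) after the top mass $\kappa-s$ is removed. We will prove that $\mathrm{OPT}_n\to V_*$, and that the following algorithm attains this value. Step 3 is the lifting of Gillis and Kumar [3].

**Algorithm (copy, then PCA).** Choose a minimizer $s$ of $V$ and put $j=\min(\lfloor sn\rfloor,k-1)$.

1. Choose a $j$-dimensional subspace $U$ that contains $\mathbf y_1,\dots,\mathbf y_j$ and depends only on these columns.
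2. Project the other columns onto $U^\perp$, and adjoin their top $k-1-j$ left singular vectors to $U$. Let $\mathbf U\in\mathbb R^{m\times(k-1)}$ be an orthonormal basis of the result.
3. Set $\mathbf W=\varepsilon[\mathbf U,\,-\mathbf U\mathbf 1]$ and $\mathbf h_i=\varepsilon^{-1}\big((\mathbf U^T\mathbf y_i,\,0)+\|\mathbf y_i\|_2\mathbf 1\big)$, with $\varepsilon>0$ so small that $\alpha\|\mathbf W\|_F^2\le1/n$.

Then $\mathbf H\ge0$ and $\mathbf{WH}=\mathbf{UU}^T\mathbf Y$.

For $p=1$ the minimizer $s_*$ of $V$ is unique. It is governed by the function
$$g(\beta)=\frac{2(\sin\beta-\beta\cos\beta)}{\beta-\sin\beta\cos\beta},$$
which increases from $1$ to $2$ on $(0,\pi]$. For $1<\gamma<4$, let $\kappa_1(\gamma)$ be the left side of (2) at $s=0$ and $\beta=g^{-1}(\sqrt\gamma)$. We will see that $0<\kappa_1(\gamma)<(4-\gamma)/3$, and that the phases are as follows.

| Phase | Range of parameters | Copied fraction $s_*$ |
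|---|---|---|
| PCA | $\gamma\le1$, or $1<\gamma<4$ and $\kappa\le\kappa_1(\gamma)$ | $0$ |
| Mixed | $1<\gamma<4$ and $\kappa_1(\gamma)<\kappa<(4-\gamma)/3$ | the unique root in $(0,\kappa)$ of $g(\beta(s))^2=\frac{\gamma-s}{1-s}$ |
| Copying | $\gamma+3\kappa\ge4$ | $\kappa$ |

*Table 1: The phase diagram of L21 SNF.*

## 3 Proof of Optimality

We use the standard reweighting identity, which also underlies the updates in [1]. Put $q=2/(2-p)\in(1,2]$ and $c(w)=w^{1-q}/(q-1)$. With the convention $\infty\cdot0=0$,
$$\tfrac2p\,r^p=\min_{0<w\le\infty}\big(wr^2+c(w)\big),\qquad\text{attained only at } w=r^{p-2}.\tag{5}$$
An infinite weight marks a copied column. Lemmas 1 and 2 reduce (1) to a problem about the distribution of the weights. Lemmas 3–6 show that an optimal distribution uses only one finite weight.

Let $\mathcal P$ be the compact space of probability measures on $[0,\infty]$. Take $\nu\in\mathcal P$ with $s=\nu(\{\infty\})<\gamma$. There is a measure $\xi_\nu$ on $[0,\infty)$, of mass $\gamma-s$, with the following property. For $z$ in the upper half-plane, $\omega(z)=\int(z-\lambda)^{-1}d\xi_\nu(\lambda)$ is the unique solution in the lower half-plane of
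$$z=\frac\gamma\omega+\int\frac{w}{1-w\omega}\,d\nu(w).\tag{6}$$
The integrand is $-1/\omega$ at $w=\infty$.

For $s=0$ this is the theorem of Silverstein and Bai [14]. They also prove that if $\mathbf D$ is deterministic and diagonal, and the empirical law of its diagonal tends to $\nu$, then $\frac1n\sum_j\delta_{\lambda_j(\mathbf{YDY}^T)}\to\xi_\nu$. For $s>0$, (6) is the same equation with the dimensions $(\gamma,1)$ replaced by $(\gamma-s,1-s)$. For $s\ge\gamma$ we set $\xi_\nu=0$.

In terms of $u=1/\omega$, equation (6) and its imaginary part read
$$\frac zu=\gamma+\int\frac{w}{u-w}\,d\nu(w),\qquad \frac{\operatorname{Im}z}{\operatorname{Im}u}=\gamma-\int\Big|\frac{w}{u-w}\Big|^2d\nu(w).\tag{7}$$

**Lemma 1.** The map $\nu\mapsto\xi_\nu$ is vaguely continuous on $\mathcal P$. If $\nu(\{\infty\})<\gamma$, then $u(z)$ is bounded on bounded subsets of the upper half-plane.

**Proof.** Suppose that $\nu_j\to\nu$, that $z_j$ is bounded, and that the corresponding solutions $u_j$ tend to infinity. By (7) and Cauchy–Schwarz, for every fixed $B$,
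$$\gamma\le o(1)+\big(\gamma\,\nu_j([B,\infty])\big)^{1/2}.$$
Hence $\nu(\{\infty\})\ge\gamma$. This proves the second claim. It also shows that $0$ can be a vague limit point of $\xi_{\nu_j}$ only if $\xi_\nu=0$.

For a nonzero limit point, the integrand in (6) converges uniformly on $[0,\infty]$, so the limiting transform solves (6) for $\nu$. Then (7) forces $\nu(\{\infty\})<\gamma$, and uniqueness identifies the limit as $\xi_\nu$. $\square$

Define
$$\Gamma_\nu(\mu)=\mu(\gamma-\kappa)-\int(\mu-\lambda)_+\,d\xi_\nu(\lambda),\qquad S(\nu)=\sup_{\mu\ge0}\Gamma_\nu(\mu),\qquad F(\nu)=S(\nu)+\int c\,d\nu .$$
If $\nu(\{\infty\})>\kappa$, then $S(\nu)=\infty$. Otherwise $S(\nu)$ is the first moment of the lowest mass $\gamma-\kappa$ of $\xi_\nu$. In particular,
$$S\big(s\delta_\infty+(1-s)\delta_w\big)=w\,T(s)\qquad(0\le s\le\kappa).\tag{8}$$
By Lemma 1, $S$ and $F$ are lower semicontinuous, so $F$ has a minimizer.

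The weights of an optimal factorization depend on the data. The next lemma shows that this dependence gives no advantage.

**Lemma 2.** Every sequence of values of $n$ has a subsequence on which the following holds almost surely. Let $\mathbf Z_n$ have rank at most $k$, and let $w_1,\dots,w_n\in[0,\infty]$. Both may depend on $\mathbf X$ in any way. Along any further subsequence on which the empirical law of the weights tends to $\nu$,
$$\liminf\ \frac1n\sum_i w_i\,r_i(\mathbf Z_n)^2\ \ge\ S(\nu).$$

**Proof.** Fix a finite set $\mathcal A\subset[0,\infty)$. For $\mathbf w\in\mathcal A^n$, let $\nu_{\mathbf w}$ be its empirical law and $\mathbf D=\operatorname{diag}(\mathbf w)$. Put
$$S_n(\mathbf w)=n^{-2}\sum_{j>k}\sigma_j(\mathbf{XD}^{1/2})^2 .$$
By Eckart–Young, $\frac1n\sum_iw_ir_i(\mathbf Z_n)^2\ge S_n(\mathbf w)$. We claim that
$$\max_{\mathbf w\in\mathcal A^n}|S_n(\mathbf w)-S(\nu_{\mathbf w})|\to0\quad\text{in probability.}\tag{9}$$

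First assume that the entries are bounded. Write $S_n=f_1^2-f_2^2$, where $f_1=\|\mathbf{XD}^{1/2}\|_F/n$ and $f_2=(\sum_{j\le k}\sigma_j^2)^{1/2}/n$. Both are bounded, convex, $O(1/n)$-Lipschitz functions of $\mathbf X$. By Talagrand's inequality [16], each deviates from its median by more than $\varepsilon$ with probability at most $4e^{-c_0\varepsilon^2n^2}$. This permits a union bound over the $|\mathcal A|^n$ weight vectors.

It remains to identify the deterministic centers. A first moment with a fixed positive top mass removed is continuous under weak convergence. So for deterministic weights with $\nu_{\mathbf w}\to\nu$, both $S_n(\mathbf w)$ and $S(\nu_{\mathbf w})$ tend to $S(\nu)$, by [14] and Lemma 1. Compactness of the set of laws on $\mathcal A$ gives (9).

For general entries, truncate and standardize them to obtain $\mathbf X'$. The quantity $nS_n^{1/2}$ is the Frobenius distance from $\mathbf{XD}^{1/2}$ to the matrices of rank at most $k$. Hence $S_n^{1/2}$ changes by $O(\|\mathbf X-\mathbf X'\|_F/n)$, uniformly in $\mathbf w$. By the law of large numbers this is small at a high truncation level. This proves (9).

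Pass to a subsequence on which (9) holds almost surely for every grid $\mathcal A_l=\{0,1/l,2/l,\dots,l\}$. Round the given weights down to $\mathcal A_l$, which can only decrease the sum. After a diagonal extraction, the rounded empirical laws have limits $\nu_l$, and the liminf is at least $S(\nu_l)$ for each $l$. Since $\nu_l\to\nu$, lower semicontinuity completes the proof. $\square$

We next compute the marginal cost of a column of weight $w\in(0,\infty]$. For $\nu(\{\infty\})<\gamma$, define
$$\chi(z,w)=\frac1\pi\arg\Big(\frac1w-\omega(z)\Big)\in[0,1],\qquad \Phi_\mu(w)=\int_0^\mu\chi(x+i0,w)\,dx,\qquad h_\mu=c+\Phi_\mu .$$
The function $\chi$ is bounded and harmonic in $z$, so its boundary values exist almost everywhere. They vanish for $x<0$, and they play the role of Krein's spectral shift function for a rank-one perturbation. Pointwise convergence of uniformly bounded harmonic functions implies weak-$*$ convergence of their boundary values. In particular, $\Phi_\mu$ is continuous on $(0,\infty]$.

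**Lemma 3.** Let $\nu,\nu'\in\mathcal P$ have no atom at $0$, with $\nu(\{\infty\})<\gamma$. Put $\nu_\tau=(1-\tau)\nu+\tau\nu'$. As $\tau\downarrow0$, locally uniformly in $\mu$,
$$\Gamma_{\nu_\tau}(\mu)=\Gamma_\nu(\mu)+\tau\int\Phi_\mu\,d(\nu'-\nu)+o(\tau).$$

**Proof.** Differentiating (6) in $z$ shows that the $\omega$-derivative of its right side is $1/\partial_z\omega\neq0$. The implicit function theorem then gives
$$\partial_\tau\omega_\tau(z)=\int\partial_z\log\Big(\frac1w-\omega_\tau(z)\Big)\,d(\nu'-\nu)(w).$$
Let $\Xi_\tau(x+iy)$ be the Poisson extension of $x\mapsto\xi_{\nu_\tau}([0,x])$. It satisfies $\partial_x\Xi_\tau=-\frac1\pi\operatorname{Im}\omega_\tau$. Both $\Xi_\tau$ and $\chi_\tau$ tend to $0$ as $x\to-\infty$. Therefore
$$\Xi_\tau(z)-\Xi_0(z)=-\int_0^\tau\!\!\int\chi_{\tau'}(z,w)\,d(\nu'-\nu)(w)\,d\tau' .$$
Integrate over $x\in[0,\mu]$ and let $y\downarrow0$. The left side becomes $\Gamma_\nu(\mu)-\Gamma_{\nu_\tau}(\mu)$. As $\tau'\to0$, the boundary values of $\chi_{\tau'}$ converge weak-$*$ to those of $\chi$, which gives the expansion for each $\mu$. The difference quotients are uniformly Lipschitz in $\mu$, so the convergence is locally uniform. $\square$

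**Lemma 4.** Let $\nu$ minimize $F$, with $\nu(\{\infty\})<\kappa$. Then for some $\mu\ge0$, the measure $\nu$ is carried by the global minimizers of $h_\mu$ on $(0,\infty]$.

**Proof.** Since $F(\nu)<\infty$, there is no atom at $0$. The concave function $\Gamma_\nu$ tends to $-\infty$, so its maximizers form a compact interval $I$. Take $\nu'$ with $\int c\,d\nu'<\infty$. As $\tau\downarrow0$, the maximizers $\mu_\tau$ of $\Gamma_{\nu_\tau}$ stay bounded and accumulate in $I$. Also $S(\nu_\tau)-S(\nu)\le\Gamma_{\nu_\tau}(\mu_\tau)-\Gamma_\nu(\mu_\tau)$. Lemma 3 and minimality give
$$\max_{\mu\in I}\int h_\mu\,d(\nu'-\nu)\ge0.\tag{10}$$

We show that one $\mu$ works for all $\nu'$. This is clear if $I$ is a point. Otherwise $\xi_\nu$ vanishes on the interior of $I$. There $\omega$ is real and strictly decreasing, and it is nonzero by Lemma 1.

If $\omega<0$ on this interval, then $\chi=0$ on it. If $\omega>0$, then $\chi(x,w)=\mathbf 1\{w>u(x)\}$, which is nonincreasing in $x$. In the latter case, (7) and Fatou's lemma give $\nu([u(x)-\varepsilon,u(x)+\varepsilon])=O(\varepsilon^2)$, locally uniformly in $x$. So $\nu$ has no mass in the range of $u(x)$, and $\chi(x,w)$ is constant in $x$ for $\nu$-almost every $w$.

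In both cases the integral in (10) is continuous and concave in $\mu\in I$. It is affine in $\nu'$. By the minimax theorem [18], a single $\mu\in I$ makes it nonnegative for every $\nu'$. Taking $\nu'=\delta_w$ gives $h_\mu(w)\ge\int h_\mu\,d\nu$ for all $w\in(0,\infty]$, which proves the lemma. $\square$

The next lemma is the main step. Its proof writes $\Phi_\mu'$ as a positive mixture of explicit kernels. It uses the imaginary part of the self-consistent equation, as in Biane's analysis of semicircular convolution [17].

**Lemma 5.** For every $\nu$ with $\nu(\{\infty\})<\gamma$ and every $\mu\ge0$, the function $h_\mu$ has at most one local minimizer in $(0,\infty)$.

**Proof.** Put $M=\gamma-\nu(\{\infty\})$. All integrals in $v$ below are over $(0,\infty)$. By (7), $z=f(u)$, where
$$f(u)=Mu+\int\frac{uv}{u-v}\,d\nu(v),\qquad f'(u)=M-\int\frac{v^2}{(u-v)^2}\,d\nu(v).$$

*First, we compute the derivative of $\Phi_\mu$.* For $z=\mu+i\varepsilon$, let
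$$\Psi_\varepsilon(w)=\frac1\pi\operatorname{Im}\int_{-1}^{z}\log\Big(\frac1w-\frac1{u(\zeta)}\Big)d\zeta ,$$
along a path in the upper half-plane. Taking the path through $-1+i\varepsilon$ shows that $\Psi_\varepsilon(w)\to\Phi_\mu(w)$ as $\varepsilon\downarrow0$.

Write $u=u(z)=a+ib$ and $\theta(w)=-\frac1\pi\arg(w-u)$. Since $u(-1)<0$,
$$\theta(w)=\frac1\pi\operatorname{Im}\int_{u(-1)}^u\frac{d\zeta}{w-\zeta}.$$
The $w$-derivative of the logarithm in $\Psi_\varepsilon$ is $(w-u(\zeta))^{-1}-w^{-1}$. Changing variables by $f$ gives
$$\Psi_\varepsilon'(w)=R_\varepsilon(w)-\frac{\varepsilon}{\pi w},\qquad R_\varepsilon(w)=M\theta(w)-\int v^2\,\theta[w,v,v]\,d\nu(v),\tag{11}$$
where the second divided difference is
$$\theta[w,v,v]=\frac{\theta(w)-\theta(v)}{(w-v)^2}-\frac{\theta'(v)}{w-v}.\tag{12}$$
By (7), the measure $d\eta=v^2|u-v|^{-2}d\nu$ has mass $M-\varepsilon/b$. Hence
$$R_\varepsilon(w)=\frac\varepsilon b\,\theta(w)+\int P(w,v)\,d\eta(v),\qquad P(w,v)=\theta(w)-|u-v|^2\,\theta[w,v,v].$$

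Introduce angles $\varphi,\psi\in(0,\pi)$ by $w=a+b\cot\varphi$ and $v=a+b\cot\psi$. Then
$$\theta(w)=\frac\varphi\pi,\qquad \theta'(v)=-\frac{\sin^2\psi}{\pi b},\qquad |u-v|=\frac b{\sin\psi},\qquad v-w=\frac{b\sin(\varphi-\psi)}{\sin\varphi\sin\psi}.\tag{13}$$
On $(-\pi,\pi)$ put $J(x)=A(x)/\sin^2x$ and $K(x)=A(x)/\sin^3x$, extended continuously to $0$. Substituting (13) into (12), and then using $J'=2-2J\cot x$, gives
$$\pi P=\sin^2\varphi\,\big[J(\varphi)-J(\varphi-\psi)\big],\qquad \pi\,\partial_\varphi P=2\sin\varphi\sin\psi\,K(\varphi-\psi).\tag{14}$$
Thus $P$ increases from $0$ to $1$ as $\varphi$ runs over $(0,\pi)$, and $0\le R_\varepsilon\le M$.

By Lemma 1, we may let $\varepsilon\downarrow0$ along a sequence on which $u$ converges. From now on $u=a+ib$ denotes the limit. We will show that $R_\varepsilon$ converges almost everywhere to a function $R$. By bounded convergence, $\Phi_\mu$ is then Lipschitz with $\Phi_\mu'=R$, and
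$$h_\mu'(w)=w^{-q}\big(w^qR(w)-1\big).\tag{15}$$
We will also show that $w^qR(w)$ first increases strictly and then decreases, strictly so while it is positive. Either part may be empty. The signs in (15) then follow at most the pattern $-,+,-$, which proves the lemma.

*Second, suppose that $b>0$.* By dominated convergence, $R=\int P\,d\eta$, where $\eta$ has mass $M$. We have $\partial_w=-b^{-1}\sin^2\varphi\,\partial_\varphi$. Combining (14) with the last two identities in (13) gives
$$\big(w^qR\big)'=\frac{w^{q-1}A(\varphi)}{\pi}\int\left[\,q-\frac{K(\varphi-\psi)}{K(\varphi)}\cdot\frac{qv+(2-q)w}{|u-v|}\,\right]d\eta(v).\tag{16}$$
Since $J(x)=-(x\cot x)'$, the partial fraction expansion of the cotangent yields
$$K(x)=\frac{x}{\sin x}\sum_{j\ge1}\frac{4j^2\pi^2}{(j^2\pi^2-x^2)^2}.$$
Each summand is log-convex, and $x/\sin x$ is strictly log-convex. So $K$ is strictly log-convex on $(-\pi,\pi)$. It follows that $K(\varphi-\psi)/K(\varphi)$ is strictly decreasing in $\varphi$, and hence strictly increasing in $w$.

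The factor $qv+(2-q)w$ is positive and nondecreasing in $w$, because $q\le2$. This is where $p\le1$ is used. The integral in (16) is therefore strictly decreasing in $w$. It changes sign at most once, from positive to negative, as required.

*Finally, suppose that $b=0$.* By Fatou's lemma, $\int v^2(a-v)^{-2}d\nu\le M$, so $\nu$ has no atom at $a$ if $a>0$. Along the sequence, $\theta(v)\to\mathbf 1\{v<a\}$ for $v\ne a$, and $\int v^2|\theta'(v)|\,d\nu\le M\operatorname{Im}u(z)/\pi\to0$.

Fix $w\neq a$. For $v$ near $w$, $\theta[w,v,v]$ tends to $0$ uniformly. For the other $v$ we use (12) and dominated convergence. The limit of (11) is
$$R(w)=M-\int_{v>a}\frac{v^2\,d\nu(v)}{(v-w)^2}\quad(w<a),\qquad R(w)=\int_{v<a}\frac{v^2\,d\nu(v)}{(w-v)^2}\quad(w>a).$$
On $(0,a)$ the function $R$ is positive and concave, so $w^qR$ is strictly log-concave. The bound from Fatou's lemma gives $R(a-)\ge R(a+)$. For $w>a$, the function $w^qR$ is strictly decreasing or identically zero, because $q\le2$. This is the required shape. $\square$

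**Lemma 6.** The minimum of $F$ is $\frac2pV_*$. Every minimizer has the form $s\delta_\infty+(1-s)\delta_w$, where $s$ minimizes $V$ and $w=(T(s)/N)^{(p-2)/2}$.

**Proof.** Let $\nu$ be a minimizer and put $s=\nu(\{\infty\})\le\kappa$. If $s<\kappa$, Lemmas 4 and 5 show that $\nu$ uses a single finite weight.

If $s=\kappa$, then $S(\nu)$ is the full first moment of $\xi_\nu$. Equation (6) at $z=-x<0$ gives
$$\int\frac{x\lambda}{x+\lambda}\,d\xi_\nu(\lambda)=x|\omega|\int_{w<\infty}\frac{w}{1+w|\omega|}\,d\nu(w).$$
As $x\to\infty$ we have $x|\omega|\to M$. Monotone convergence gives $F(\nu)=\int_{w<\infty}(Mw+c(w))\,d\nu$. By (5), there is again a single finite weight.

In both cases (8) gives $F(\nu)=N\big(wT(s)/N+c(w)\big)$. By (5), the minimum of this expression over $w$ is $\frac2pV(s)$, attained only at the stated $w$. $\square$

**Theorem 1.** For every $0<p\le1$ and $\alpha\ge0$, $\mathrm{OPT}_n\to V_*$ in probability. The minimum of $\mathscr L_p$ over all matrices of rank at most $k$ has the same limit, and so does the objective value of the Algorithm.

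**Proof.** Let $\mathbf Z_n$ have rank at most $k$, and put $w_i=r_i(\mathbf Z_n)^{p-2}$. Pass to a subsequence as in Lemma 2, and then to one on which the empirical law of the weights tends to some $\nu$. By (5) and Lemmas 2 and 6,
$$\liminf\tfrac2p\,\mathscr L_p(\mathbf Z_n)\ \ge\ F(\nu)\ \ge\ \tfrac2pV_*.\tag{17}$$
This is the lower bound for all three quantities.

For the upper bound, let $\mathbf B$ be the projected matrix in Step 2. The projector is independent of the columns to which it is applied. By Silverstein's theorem [15], the limiting spectrum of such a matrix does not depend on the distribution of the entries. In the Gaussian case, $\mathbf B$ is an $(m-j)\times(n-j)$ Gaussian matrix in suitable coordinates. So the positive part of the limiting spectrum of $\mathbf{BB}^T$ is (3). First moments converge as well, since $\mathbb E\|\mathbf B\|_F^2/n\to MN$.

Consequently $\frac1n\sum_{i>j}r_i^2\to T(s)$, while $r_i=0$ for $i\le j$. Hölder's inequality bounds the loss by $V(s)+o(1)=V_*+o(1)$. $\square$

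For the rest of the paper, $p=1$.

**Lemma 7.** The function $g$ increases strictly from $1$ to $2$. Put $\rho=\sqrt{M/N}$ and $\Delta(s)=g(\beta(s))-\rho$. On $[0,\kappa)$, the derivative $V'$ has the sign of $\Delta$, and $\Delta'>0$ wherever $\Delta\ge0$.

**Proof.** Put $\ell(\varphi)=\varphi/\sin\varphi$. Then $g(\beta)$ is the average of $\ell$ over $(0,\beta)$ with respect to $dA=2\sin^2\varphi\,d\varphi$. This proves the first claim and gives $dg=(\ell-g)\,d\log A$.

The power series of $\ell$ has nonnegative coefficients, so $\ell(\varphi)-1\le(\ell(\beta)-1)\varphi^2/\beta^2$ for $\varphi\le\beta$. Since $\sin^2\varphi/\varphi^2$ decreases, the $dA$-average of $\varphi^2$ is at most its average with respect to $\varphi^2d\varphi$, which is $3\beta^2/5$. Thus $g-1\le\frac35(\ell-1)$, or equivalently
$$\ell-g\ge\tfrac23(g-1)>0.\tag{18}$$

Next, $T(s)$ is the maximum over $\mu$ of $\mu(\min(1,\gamma)-\kappa)$ minus the integral of $(\mu-\lambda)_+$ against (3). For $s<\kappa$ the unique maximizer is $\lambda_s(\beta)$. The density (3) is absolutely continuous in $s$, and on its support its $s$-derivative is $-\pi^{-1}(4MN-(\lambda-M-N)^2)^{-1/2}$. This is the measure $-d\varphi/\pi$. The envelope theorem gives
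$$T'(s)=\frac1\pi\int_0^\beta\big(\lambda_s(\beta)-\lambda_s(\varphi)\big)\,d\varphi=\frac{g\,T}{\sqrt{MN}}.\tag{19}$$
Since $V^2=NT$, we obtain $(\log V^2)'=\Delta/\sqrt{MN}$.

Finally, $A=\pi T/(MN)$ gives $(\log A)'=(g\rho+1+\rho^2)/M$. Also $\rho'=\rho(\rho^2-1)/(2M)$. Therefore
$$M\Delta'=(\ell-g)(g\rho+1+\rho^2)-\tfrac12\rho(\rho^2-1).$$
This is positive if $\rho\le1$. If $1<\rho\le g$, then by (18) it is at least
$$(\rho-1)\big[\tfrac23(2\rho^2+1)-\tfrac12\rho(\rho+1)\big]>0.\qquad\square$$

**Theorem 2.** For $p=1$, the function $V$ has a unique minimizer $s_*$, given by Table 1. Suppose that $\mathbf Z_n$ has rank at most $k$ and $\mathscr L_1(\mathbf Z_n)\to V_*$ in probability. Then, weakly in probability,
$$\frac1n\sum_i\delta_{r_i(\mathbf Z_n)}\ \longrightarrow\ s_*\delta_0+(1-s_*)\delta_{r_*},\qquad r_*=\sqrt{\frac{T(s_*)}{1-s_*}}.\tag{20}$$
PCA attains $V_*$ if and only if $s_*=0$. Projection onto the best $k$ columns attains $V_*$ if and only if $s_*=\kappa$.

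**Proof.** By Lemma 7, once $\Delta$ is nonnegative it increases strictly up to $s=\kappa$. So the minimizer is unique. It is $0$ if $\Delta(0)\ge0$, it is $\kappa$ if $\Delta(\kappa)\le0$, and otherwise it is the unique zero of $\Delta$.

Since $\beta(\kappa)=\pi$, the condition $\Delta(\kappa)\le0$ reads $\gamma-\kappa\ge4(1-\kappa)$. The condition $\Delta(0)\ge0$ reads $g(\beta(0))\ge\sqrt\gamma$. It always holds for $\gamma\le1$ and never for $\gamma\ge4$. In between, it is equivalent to $\kappa\le\kappa_1(\gamma)$. The two conditions cannot hold together, so $\kappa_1(\gamma)<(4-\gamma)/3$. This proves Table 1.

If $\mathscr L_1(\mathbf Z_n)\to V_*$, then (17) shows that every limit law of the weights $1/r_i$ minimizes $F$. By Lemma 6 it equals
$$\nu_*=s_*\delta_\infty+(1-s_*)\delta_{1/r_*},$$
which proves (20).

The two "if" statements follow from the upper bound in Theorem 1. For the converses, the mean squared error of PCA tends to $T(0)$, whereas the limit in (20) has second moment $T(s_*)$. If $s_*>0$, then $T(s_*)>T(0)$ by (19), so Fatou's lemma excludes (20) for PCA. Projection onto $k$ columns has at least $k$ zero errors, which excludes (20) when $s_*<\kappa$. $\square$

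Theorem 2 shows that about $s_*n$ errors are small. To show that they vanish at a true minimizer, we need a deterministic lemma. It says that nonzero errors can be increased at only quadratic cost.

**Lemma 8.** Let $\mathbf Y$ have rank $n>k$ and singular values in $[\sigma_-,\sigma_+]$, with $\sigma_->0$. Let $\mathbf Z$ minimize $\sum_i r_i$ over matrices of rank at most $k$. Let $I$ be a set of indices with $r_i>0$, let $t>0$, and put $t_i=r_i+t\,\mathbf 1\{i\in I\}$. Then some $\mathbf Z'$ of rank at most $k$ satisfies
$$\sum_i\Big(\frac{r_i(\mathbf Z')^2}{t_i}+t_i\Big)\le2\sum_ir_i+Ct^2|I| .$$
Here $0/0=0$, and $C$ depends only on $\sigma_-$, $\sigma_+$ and an upper bound for $n/k$.

**Proof.** Write $\mathbf Z$ as a product of two factors. The loss is convex in the left factor, so the subgradient condition gives a matrix $\mathbf G$ with $\mathbf{ZG}^T=0$ and $\mathbf g_i=(\mathbf y_i-\mathbf z_i)/r_i$ whenever $r_i>0$. Put
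$$\boldsymbol\Lambda=\mathbf{YG}^T=\sum_ir_i\mathbf g_i\mathbf g_i^T,\qquad \mathbf E=\sum_{i\in I}\mathbf g_i\mathbf g_i^T,\qquad \mathbf B=\boldsymbol\Lambda+t\mathbf E,$$
and define $\mathbf Z'=\mathbf Y-\boldsymbol\Lambda\mathbf B^{+}\mathbf G\operatorname{diag}(t_i)$, where $\mathbf B^+$ is the pseudoinverse.

Then $\mathbf Z'\mathbf G^T=0$. Since $\operatorname{rank}\mathbf G\ge\operatorname{rank}(\mathbf Y-\mathbf Z)\ge n-k$, the rank of $\mathbf Z'$ is at most $k$. Moreover,
$$\sum_i\frac{r_i(\mathbf Z')^2}{t_i}=\operatorname{tr}[\boldsymbol\Lambda\mathbf B^+\boldsymbol\Lambda]=\sum_ir_i-t|I|+t^2\operatorname{tr}[\mathbf{EB}^+\mathbf E].$$
We have $\sigma_-^2\mathbf E\preceq\mathbf{GY}^T\mathbf{YG}^T=\boldsymbol\Lambda^2\preceq\|\boldsymbol\Lambda\|\,\mathbf B$. So the last trace is at most $\sigma_-^{-2}\|\boldsymbol\Lambda\|\,|I|$, and it remains to bound $\|\boldsymbol\Lambda\|$.

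Let $O_j$ be the minimum of $\sum_i r_i$ at rank $j$. For a unit vector $\mathbf e$, the matrix $\mathbf Z+\mathbf{ee}^T(\mathbf Y-\mathbf Z)$ has rank at most $k+1$ and total error at most $O_k-\frac12\mathbf e^T\boldsymbol\Lambda\mathbf e$. Hence $\|\boldsymbol\Lambda\|\le2(O_k-O_{k+1})$.

Now take an optimal $(k+1)$-dimensional subspace. We may assume that it lies in the column space of $\mathbf Y$. Let $\boldsymbol\Pi$ be its projector, and put $\mathbf d_j=\mathbf y_j-\boldsymbol\Pi\mathbf y_j$. Let $\mathbf y_i^*$ be the columns of $\mathbf Y(\mathbf Y^T\mathbf Y)^{-1}$, and put $\mathbf f_i=\boldsymbol\Pi\mathbf y_i^*$. For $j\ne i$ we have $\langle\mathbf y_j,\mathbf f_i\rangle=-\langle\mathbf d_j,\mathbf y_i^*\rangle$. Removing a direction $\mathbf f_i\neq0$ from the subspace therefore increases the total error by at most
$$\sigma_++\frac1{2\|\mathbf f_i\|^2}\sum_{j:\,\mathbf d_j\ne0}\frac{\langle\mathbf d_j,\mathbf y_i^*\rangle^2}{\|\mathbf d_j\|}.$$
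Summed over $i$, the inner sums total at most $n\sigma_+/\sigma_-^2$. Also $\sum_i\|\mathbf f_i\|^2\ge k/\sigma_+^2$. Choosing the best $i$ gives
$$O_k-O_{k+1}\le\sigma_++\frac{n\sigma_+^3}{2k\sigma_-^2}.\qquad\square$$

**Theorem 3.** Assume that the entries have a finite fourth moment. Let $\mathbf Z_n$ be any minimizer of $\mathscr L_1$ over matrices of rank at most $k$. Then, in probability,
$$\frac1n\,\#\{i:\mathbf z_i=\mathbf y_i\}\to s_* .$$

**Proof.** The upper bound follows from (20), so we may assume that $s_*>0$. Then $\gamma>1$. By the Bai–Yin theorem [19], the extreme singular values of $\mathbf Y$ tend to $\sqrt\gamma\pm1$. So Lemma 8 applies with a fixed $C$. We work on a subsequence where these limits, Theorem 1, (20) and Lemma 2 all hold almost surely.

Suppose that the fraction of zero errors has a limit point below $s_*$. By (20), for every small $\tau>0$ there is then a set $I$ of $\lfloor\tau n\rfloor$ columns whose errors are positive and uniformly $o(1)$. Fix $t>0$. The weights $1/t_i$ of Lemma 8 have limit law $\nu_\tau=\nu_*+\tau(\delta_{1/t}-\delta_\infty)$. Lemmas 2 and 8 give
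$$F(\nu_\tau)\le F(\nu_*)+Ct^2\tau .$$

Evaluate $M$, $N$ and $\beta$ at $s_*$, and put $v=1/r_*$. The point $\mu=v\lambda_{s_*}(\beta)$ maximizes $\Gamma_{\nu_*}$. Since $S(\nu_\tau)\ge\Gamma_{\nu_\tau}(\mu)$, letting $\tau\downarrow0$ in Lemma 3 gives
$$h_\mu(1/t)-h_\mu(\infty)\le Ct^2\qquad\text{for every }t>0.\tag{21}$$

We compute the left side from the proof of Lemma 5. For $\nu_*$, the only solution of $f(u)=\mu$ in the closed upper half-plane is $u=v(1-\sqrt{N/M}\,e^{-i\beta})$. If $\beta<\pi$, then $\psi=\beta$, and (14) gives
$$\lim_{w\to\infty}w^2R(w)=\frac{Mb^2J(\beta)}\pi=\frac{Nv^2A(\beta)}\pi=\frac NM .$$
If $\beta=\pi$, then $R(w)=Nv^2/(w-v)^2$ for large $w$ and $v^2=1/M$, so the limit is the same. Hence, as $t\downarrow0$,
$$h_\mu(1/t)-h_\mu(\infty)=t-\int_{1/t}^\infty R(w)\,dw=\Big(1-\frac NM\Big)t+o(t).$$
Since $\gamma>1$, we have $N<M$. This contradicts (21). $\square$

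## 4 Comparison with Experimental Results

We ran no new experiments. Rhodes and Jiang [1] compress random mixed-sign matrices of size $10{,}000\times128$, whose entries we model as i.i.d. and centered. Here $\gamma\approx78$, which lies in the copying phase at every rank. Theorems 1 and 2 give the optimal normalized L21 loss
$$\frac{V(\kappa)}{\sqrt\gamma}=(1-\kappa)\sqrt{1-\kappa/\gamma}.$$
Table 2 compares this with the value reported for L21 SNF. It also compares the value at $s=0$, which corresponds to PCA, with the value reported for Frobenius SNF.

| $k$ | Optimum $V(\kappa)/\sqrt\gamma$ | L21 SNF in [1] | $V(0)/\sqrt\gamma$ | Frobenius SNF in [1] |
|---|---|---|---|---|
| 64 | 0.498 | 0.498 | 0.672 | 0.672 |
| 32 | 0.749 | 0.749 | 0.844 | 0.845 |
| 16 | 0.874 | 0.874 | 0.923 | 0.924 |
| 8 | 0.937 | 0.937 | 0.962 | 0.962 |

*Table 2: Normalized L21 loss. The reported values are the first entries in the cells of Table 1 of [1].*

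The mixed phase appears for matrices that are less tall. For $\gamma=2$, PCA is optimal up to $\kappa_1\approx0.13$, and pure copying is optimal from $\kappa=2/3$ onward. At $\kappa=1/4$, the optimum copies about $0.17n$ columns and spends the other $0.08n$ dimensions on principal components.

## 5 Discussion

For i.i.d. data at proportional rank, Theorem 1 reduces a problem that is NP-hard in the worst case to a one-variable minimization and one singular value decomposition. The limiting value is unchanged if an arbitrary signal of rank $o(n)$ is added, because that signal can be absorbed by changing $k$ by $o(n)$.

Theorems 2 and 3 explain the advantage observed in [1] for overdetermined systems. To leading order, L21 SNF can improve on PCA only when $m>n$. The improvement comes entirely from reproducing some columns exactly, and those columns can be chosen without looking at the data. Almost every other column has error close to $r_*$, which exceeds the root mean square error of PCA.

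These results concern global and near-global minimizers. They do not show that the multiplicative iteration of [1] reaches one, although Table 2 suggests that it does on very tall matrices. Lemma 5 uses both isotropy and $p\le1$, so the corresponding questions for a general covariance and for $1<p<2$ remain open.
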